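# HOW LARGE IS THE RETRACE DISCREPANCY? SHARP RATES FOR OFF-POLICY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent can discover that it needs memory by comparing value estimates computed with different trace lengths. Anonymous (2026) showed that this comparison survives off-policy data. If some policy in a finite POMDP has a nonzero λ-discrepancy, then the *Retrace discrepancy* is nonzero for almost every behaviour and target policy. That guarantee gives no lower bound on the signal.

We prove such a bound. An on-policy witness of size $\Lambda$ forces the Retrace discrepancy of a random policy pair to be at least polynomial in $\Lambda$, with any prescribed probability below one. The bound is independent of the number of latent states, which may be infinite. The probability that the discrepancy falls below $\varepsilon\Lambda$ is bounded by a power of $\varepsilon$, and we determine the optimal exponent as $\Lambda\to0$, including its leading constant. We deduce a finite-sample guarantee.

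For episodic tasks whose observations reveal the time step, we also remove the witness assumption. For generic trace parameters and policies, the discrepancy is nonzero exactly when the observations are insufficient for predicting action values.

## 1 INTRODUCTION

In a Partially Observable Markov Decision Process (POMDP), the current observation may omit information needed to predict reward. An agent that learns a memory benefits from a signal that reports this omission. With finite data, such a signal is useful only if it can be distinguished from estimation error.

Allen et al. (2024) proposed the λ-discrepancy, the difference between two TD(λ) fixed points. They proved that it is nonzero for almost every policy once it is nonzero for one. Koepernik et al. (2025) broadened the predicted quantities to general value functions. Anonymous (2026) kept the task reward and moved to off-policy data, using Retrace (Munos et al., 2016). Their Theorem 3, the closest result to ours, turns one on-policy witness into detection for almost every policy pair.

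That theorem leaves two questions open. The first, raised by its authors, is how large the signal is and how much data it requires. Values are rational in the policy, but their degree bounds grow with the latent state space (Müller & Montúfar, 2022), which the agent does not know. The second is when a witness is needed. Their Parity Check example is detected without one, but they give no general criterion.

We address both questions without changing the discrepancy:

- We bound the entire lower tail of the Retrace discrepancy, independently of the latent state space (Theorem 1). The almost-everywhere theorem is a limiting case, and a sample bound follows (Corollary 3).
- We show that the tail exponents are asymptotically exact (Theorem 2). Their reciprocals grow at most linearly in the horizon when only the target changes, and exponentially in its square root when the behaviour changes too.
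- We give a necessary and sufficient condition for generic detection in time-stamped episodic tasks (Theorem 4).

## 2 BACKGROUND

### 2.1 Partial Observability

We use the notation of Anonymous (2026). A latent state $z\in\mathcal Z$ has initial law $\zeta$, transition kernel $T(z'\mid z,a)$ and expected reward $r(z,a)$. The agent observes $\omega=g(z)\in\Omega$. Noisy observations are included by making them part of $z$. The policy space $\Pi=\prod_\omega\Delta(\mathcal A)$ has dimension $d=|\Omega|(|\mathcal A|-1)$.

For a discount $\gamma\in(0,1)$, define the occupancy and coverage of a policy $\mu$ by
$$d_\mu(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\mu(z_t=z),\qquad d_\mu(\omega)=\sum_{g(z)=\omega}d_\mu(z),\qquad \kappa_\mu=\min_\omega d_\mu(\omega).$$
Observations that no policy reaches are discarded, so $\kappa_\mu>0$ for every fully supported $\mu$.

### 2.2 The Retrace Discrepancy

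For behaviour $\mu$ and target $\pi$, let
$$c_t=\min\Big\{1,\frac{\pi(a_t\mid\omega_t)}{\mu(a_t\mid\omega_t)}\Big\},\qquad \delta_t(q)=r_{t+1}+\gamma\sum_a\pi(a\mid\omega_{t+1})q(\omega_{t+1},a)-q(\omega_t,a_t).$$
The Retrace operator is
$$(\mathcal R^\lambda_{\mu,\pi}q)(\omega,a)=q(\omega,a)+\mathbb E_\mu\Big[\sum_{t\ge0}(\gamma\lambda)^tc_1\cdots c_t\,\delta_t(q)\ \Big|\ \omega_0=\omega,\ a_0=a\Big],\tag{1}$$
where the starting state is drawn from $d_\mu$ conditioned on $\omega$. It has a unique fixed point $Q^\lambda_{\mu,\pi}$. For distinct $\lambda_1,\lambda_2\in[0,1]$, the Retrace discrepancy and the on-policy λ-discrepancy are
$$D_{\mu,\pi}=\|Q^{\lambda_1}_{\mu,\pi}-Q^{\lambda_2}_{\mu,\pi}\|_\infty,\qquad \Lambda_\beta=D_{\beta,\beta}.$$
A policy with $\Lambda_\beta>0$ is a *witness*.

## 3 METHOD

We first bound the signal that a witness guarantees and show that the bound has the right exponent. We then turn to finite data and to tasks without a witness.

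**Setting.** The sets $\Omega$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, and rewards lie in $[-1,1]$. The latent space is finite or countable. In particular, it may be the set of all observation–action histories. Write $m=|\Omega||\mathcal A|$ and $\bar\lambda=\max\{\lambda_1,\lambda_2\}$. Bold $\boldsymbol\pi$ denotes the circle constant.

### 3.1 A lower bound on the off-policy signal

For $\theta\in(0,1)$ and $\tau\in(0,1]$, define the positive continuous function
$$\Gamma_\theta(\tau)=2\sum_{j\in\mathbb Z}\log\coth\frac{\boldsymbol\pi\,|\arcsin\sqrt\tau-j\boldsymbol\pi|}{2\operatorname{arccosh}(1/\theta)}.\tag{2}$$
This is the Green function, between $0$ and $\tau$, of the ellipse
$$\mathcal E_\theta=\{s\in\mathbb C:|s|+|1-s|<1/\theta\}.$$

**Theorem 1 (Quantitative off-policy detection).** *Suppose $\beta\in\Pi$ satisfies $\kappa_\beta\ge\kappa>0$ and $\Lambda_\beta\ge\Lambda$, where $\Lambda\in(0,1]$.*

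*(a) Let $\tau\in(0,1]$, and draw $\mu,\pi$ independently and uniformly from $(1-\tau)\beta+\tau\Pi$. For all $\theta\in(\gamma,1)$ and $\varepsilon>0$,*
$$\Pr(\kappa_\mu D_{\mu,\pi}\le\varepsilon\Lambda)\le\frac{81d}{(\theta\tau)^2}\,\varepsilon^{\Gamma_\theta(\tau)/\ell},\qquad \ell=\log\frac2\Lambda+2m\log\frac3{\kappa(\theta-\gamma)^2}.$$

*(b) Keep the behaviour equal to $\beta$, and draw $\pi$ uniformly from $\Pi$. For all $\theta\in(\gamma\bar\lambda,1)$ and $\varepsilon>0$,*
$$\Pr(D_{\beta,\pi}\le\varepsilon\Lambda)\le\frac{81d}{\theta^2}\,\varepsilon^{\log(1/\theta)/\ell'},\qquad \ell'=\log\frac2\Lambda+2m\log\frac5{(1-\gamma)(\theta-\gamma\bar\lambda)}.$$

With $\tau=1$, both policies are uniform on $\Pi$. Part (a) then says that, with probability at least $1-\delta$,
$$D_{\mu,\pi}\ \ge\ \kappa_\mu D_{\mu,\pi}\ \ge\ \Lambda\Big(\frac{\delta\theta^2}{81d}\Big)^{\ell/\Gamma_\theta(1)}=:B_\delta.\tag{3}$$
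For fixed $|\Omega|,|\mathcal A|,\gamma,\theta,\kappa,\delta$, the bound $B_\delta$ is a constant times a fixed power of $\Lambda$.

Theorem 1 implies Theorem 3 of Anonymous (2026) and extends it to infinite latent spaces. A witness in their sense yields a fully supported one (Lemma 6). Letting $\varepsilon\to0$ shows that the pairs with $D_{\mu,\pi}=0$ form a null set, and Fubini's theorem gives their statement.

The proof follows rays that leave the pair $(\beta,\beta)$. Along each ray, the clipped weights $\min\{\mu,\pi\}$ are affine. After denominators are cleared, a coordinate of the value difference extends to a bounded holomorphic function on a domain that does not depend on $\mathcal Z$. Its value at the witness limits how often it can be small. Appendix A contains the details.

### 3.2 The exponents are exact

Let $\Lambda\to0$ with the other problem parameters fixed, and let $\theta$ decrease slowly to its lower limit. The exponents of $\varepsilon$ in Theorem 1 become
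$$\text{(a)}\ \ \frac{\Gamma_\gamma(\tau)-o(1)}{\log(1/\Lambda)},\qquad\qquad\text{(b)}\ \ \frac{\log(1/(\gamma\bar\lambda))-o(1)}{\log(1/\Lambda)}.\tag{4}$$
Neither leading constant can be increased, even if the prefactor is allowed to depend on the POMDP.

**Theorem 2 (Matching examples).** *Fix $\gamma$, distinct $\lambda_1,\lambda_2$, and $\tau\in(0,1]$.*

*(a) For every $\theta\in(0,\gamma)$ there are finite POMDPs indexed by $N\ge1$, with three observations and two actions, and witnesses $\beta$ with $\kappa_\beta>0$ independent of $N$, such that*
$$\log(1/\Lambda_\beta)=N\Gamma_\theta(\tau)+O(1),\qquad \Pr(D_{\mu,\pi}\le\varepsilon\Lambda_\beta)\ge C_N\,\varepsilon^{1/N}\quad(0<\varepsilon<1).$$
*Here $C_N>0$, and the policies are drawn as in Theorem 1(a).*

*(b) There are finite POMDPs indexed by $N\ge1$, with four observations and two actions, and fully supported witnesses $\beta$, such that for uniform $\pi$,*
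$$\log(1/\Lambda_\beta)=N\log\frac1{\gamma\bar\lambda}+O(1),\qquad \Pr(D_{\beta,\pi}\le\varepsilon\Lambda_\beta)\ge\tfrac12\varepsilon^{1/N}\quad(0<\varepsilon<1).$$

Taking $\theta$ close to $\gamma$ in (a) matches (4). The construction in Appendix B encodes a bounded holomorphic function on the ellipse in a reward table.

The two constants behave very differently. The constant in (b) is at least $1-\gamma$, whereas (2) gives
$$\Gamma_\gamma(1)\sim8\exp\Big(-\frac{\boldsymbol\pi^2}{\sqrt{8(1-\gamma)}}\Big)\qquad(\gamma\to1).$$
Changing the behaviour can therefore cost far more than clipping traces under a fixed behaviour. This loss in the exponent is avoided near the witness: for $\tau\le1-\gamma$, the term $j=0$ bounds $\Gamma_\gamma(\tau)$ below by a positive absolute constant.

### 3.3 Detection from finite data

**Corollary 3 (Sample bound).** *In Theorem 1(a), take $\tau=1$, $\delta\in(0,1)$ and $\Delta=\delta B_\delta/(m|\mathcal A|)$. There is an estimator $\widehat D$ that uses*
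$$n=\Big\lceil\frac{512\,m^2\log(8m^2/\delta)}{(1-\gamma)^6\Delta^2}\Big\rceil$$
*independent behaviour rollouts, each of expected length below $2/(1-\gamma)$, and satisfies*
$$0<\tfrac12D_{\mu,\pi}\le\widehat D\le\tfrac32D_{\mu,\pi}$$
*with probability at least $1-3\delta$ over the policies and the data.*

The number of rollouts is polynomial in $1/\Lambda$ when the other parameters are fixed. The estimator uses neither the witness policy nor a latent model.

### 3.4 Detection without a witness

Call a POMDP *time-stamped* if $\Omega=\Omega_0\sqcup\dots\sqcup\Omega_K\sqcup\{\mathrm{end}\}$, with $\omega_t\in\Omega_t$ for $t\le K$, and with observation end and zero reward afterwards. Any task of bounded length takes this form after padding episodes and appending a step counter.

A history $h_t=(\omega_0,a_0,\dots,\omega_t)$ is *feasible* if it has positive probability under a fully supported policy. Let $Q_\pi(h_t,a)$ be the expected return from taking $a$ after $h_t$ and then following $\pi$. Observations are *value-sufficient* if, for all $\pi\in\Pi$ and $a$, this value depends on the feasible history only through $\omega_t$. This is a history-based form of the $Q^\pi$-irrelevance of Li et al. (2006).

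**Theorem 4 (Characterisation of detection).** *Fix a time-stamped POMDP and $\lambda_1\in[0,1]$.*

*(a) If observations are value-sufficient, then $D_{\mu,\pi}=0$ for every fully supported $\mu$, every $\pi$ and every $\lambda_2$.*

*(b) Otherwise, for all but finitely many $\lambda_2\in[0,1]$, we have $D_{\mu,\pi}>0$ for almost every $(\mu,\pi)\in\Pi^2$.*

By (a), a witness implies that observations are not value-sufficient. The converse fails: Parity Check is time-stamped and not value-sufficient, but has no witness (Allen et al., 2024). Its off-policy detection by Anonymous (2026) thus reflects a general property of episodic tasks.

The proof relies on clipping. On-policy action weights sum to one at each observation, whereas the weights $\min\{\mu,\pi\}$ fill an open set. This freedom separates individual histories. Appendix C gives the proof and shows that neither the time-stamp assumption nor the exceptional values of $\lambda_2$ can simply be omitted.

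## 4 LIMITATIONS & FUTURE WORK

Theorem 2 establishes the leading constants of the tail exponents. We do not claim optimal dependence on $m$, $d$ or $\kappa$. The sample bound is exponential in $m$ and very large at long horizons, and other tests may need less data. Theorem 4 is qualitative and concerns time-stamped tasks only. All results assume a fixed representation and tabular policies, so they do not describe memory learning with neural critics.

## 5 CONCLUSION

One on-policy witness controls the whole lower tail of the Retrace discrepancy, however large the hidden state space. The optimal exponent is governed by an ellipse when the behaviour varies and by a disc when only the target varies. In time-stamped tasks, generic detection needs no witness and is equivalent to the failure of value sufficiency.

## A QUANTITATIVE DETECTION BY THE RETRACE DISCREPANCY

**Relation to prior work.** Lemma 5, apart from its determinant bound, and Lemma 6 are Theorem 1 and Lemma 10 of Anonymous (2026), adapted to countable latent spaces. The contraction argument originates with Munos et al. (2016).

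Lemma 7 is a Cartan–Remez estimate of the kind in Brudnyi (1999) and Nazarov et al. (2001, Lemma B). We prove a version with the exponent needed for (4), using an inequality of the "3G" type (Cranston et al., 1988). Reduction to rays goes back to Brudnyi & Ganzburg (1973). The new steps are the continuation of the Retrace system to the optimal domains, the matching environments, and the characterisation in Appendix C.

### A.1 The linear system

For a complex array $x=(x(a\mid\omega))$, put $\|x\|=\max_\omega\sum_a|x(a\mid\omega)|$. On bounded functions of $(z,a)$, define
$$(P^xf)(z,a)=\sum_{z',a'}T(z'\mid z,a)\,x(a'\mid g(z'))f(z',a'),$$
$$(U_\mu f)(\omega,a)=\sum_{g(z)=\omega}d_\mu(z)f(z,a),\qquad (W_\mu f)(\omega,a)=\frac{(U_\mu f)(\omega,a)}{d_\mu(\omega)}.$$
Then $\|P^x\|_\infty\le\|x\|$. Let $(Jq)(z,a)=q(g(z),a)$, so that $W_\mu J=I$. With $k=\min\{\mu,\pi\}$ taken entrywise, set
$$H^\lambda=(I-\gamma\lambda P^k)^{-1},\qquad b^\lambda=W_\mu H^\lambda r,\qquad L^\lambda=\gamma W_\mu H^\lambda(P^\pi-\lambda P^k)J.$$
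We drop the superscript $\lambda$ when it is fixed.

**Lemma 5 (Fixed point and determinant).** *If $\kappa_\mu>0$, then $\mathcal Rq=b+Lq$ and $I-L=W_\mu H(I-\gamma P^\pi)J$. The matrix $L$ is nonnegative with row sums at most $\gamma$. Moreover,*
$$Q=(I-L)^{-1}b,\qquad\|Q\|_\infty\le\frac1{1-\gamma},\qquad(1-\gamma)^m\le\det(I-L)\le1.$$

*Proof.* Summing (1) gives $\mathcal Rq=q+W_\mu H(r-(I-\gamma P^\pi)Jq)$. Both identities follow from $W_\mu J=I$ and $H^{-1}-(I-\gamma P^\pi)=\gamma(P^\pi-\lambda P^k)$. Since $0\le\lambda k\le\pi$, we have $L\ge0$. Also
$$(I-L)\mathbf 1=(1-\gamma)W_\mu H\mathbf 1\ge(1-\gamma)\mathbf 1,$$
which bounds the row sums. Applying $(I-L)^{-1}\ge0$ to $|b|\le W_\mu H\mathbf 1$ bounds $Q$. Finally, $\det(I-L)=\exp(-\sum_{j\ge1}\operatorname{tr}(L^j)/j)$, and $0\le\operatorname{tr}(L^j)\le m\gamma^j$. □

For an arbitrary policy $\beta$, let $O$ be the set of pairs with $d_\beta(\omega)\beta(a\mid\omega)>0$. At $\mu=\pi=\beta$, the rows of $b$ and $L$ indexed by $O$ are defined, and those rows of $L$ vanish outside $O$. The *supported* value of Anonymous (2026) is the unique solution of $q=b_O+L_{OO}q$.

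**Lemma 6 (Fully supported witnesses).** *If the supported values of $\beta$ at $\lambda_1$ and $\lambda_2$ differ, then some fully supported policy is a witness.*

*Proof.* Let fully supported policies $\beta_n$ tend to $\beta$. The series for $d_{\beta_n}$ and $H$ converge uniformly in norm, so the rows of $b$ and $L$ indexed by $O$ converge. The values $Q^\lambda_{\beta_n,\beta_n}$ are bounded, and each limit point restricts to a solution of $q=b_O+L_{OO}q$. Their restrictions therefore converge to the supported value. Hence $\Lambda_{\beta_n}>0$ for large $n$. □

### A.2 Small values of holomorphic functions

Let $\mathcal D\subset\mathbb C$ be a bounded convex domain of diameter $R$. Its Green function is $G(s,\xi)=-\log|\psi_\xi(s)|$, where $\psi_\xi$ maps $\mathcal D$ conformally onto the unit disc and $\psi_\xi(\xi)=0$. We use three classical facts (see Ransford, 1995, for background).

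1. $G$ is symmetric, and $\log\coth(G/2)$ is the hyperbolic metric. By domain monotonicity, $G(s,\xi)\le\log(R/|s-\xi|)$.
2. If $f\not\equiv0$ is holomorphic and $|f|\le M$, then $\log(M/|f(s)|)=\sum_jG(s,\xi_j)+h(s)$. Here the $\xi_j$ are the zeros, with multiplicity, and $h\ge0$ is harmonic (Blaschke factorisation).
3. A nonnegative harmonic function satisfies $h(s)\le h(0)\coth(G(0,s)/2)$ when $0\in\mathcal D$ (Harnack's inequality).

**Lemma 7 (Small-value estimate).** *Suppose $\mathcal D$ is symmetric about the real axis and contains $[0,\tau]$. Put $\Gamma=G(0,\tau)$. Let $f$ be holomorphic with $f(0)\ne0$ and $|f|\le e^\ell|f(0)|$ on $\mathcal D$, where $\ell>0$. Then, for every $\eta>0$,*
$$\operatorname{Leb}\{s\in[0,\tau]:|f(s)|\le\eta|f(0)|\}\le2e^3R\,\eta^{\Gamma/\ell}.$$

*Proof.* The map $\psi_0$ with $\psi_0'(0)>0$ is real and increasing on $[0,\tau]$. Hence $G(0,s)\ge\Gamma$ there.

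Fix $s\in(0,\tau]$ and $\xi\in\mathcal D\setminus\{0,s\}$. Write $u=G(0,s)$, $v=G(s,\xi)$ and $w=G(0,\xi)$. Let $X_y=1/(e^y-1)$, so that $\coth(y/2)=1+2X_y$. The hyperbolic triangle inequality gives
$$X_w\le X_u+(1+2X_u)X_v.$$
The function
$$\chi(X)=\frac1{\log(1+1/X)}=\int_0^1X^{1-y}(1+X)^y\,dy$$
is increasing and concave, with $\chi(0)=0$ and $\chi(X)\ge X$. In particular, it is subadditive and $\chi(CX)\le C\chi(X)$ for $C\ge1$. Since $\chi(X_y)=1/y$, we obtain $1/w\le1/u+(1+2/u)/v$. Using $u\ge\Gamma$ and rearranging,
$$v-w\le\frac w\Gamma(v+2).\tag{5}$$

Apply the factorisation with $M=e^\ell|f(0)|$, so that $\sum_jG(0,\xi_j)+h(0)=\ell$. Harnack's inequality gives $h(s)-h(0)\le2h(0)/(e^\Gamma-1)\le2h(0)/\Gamma$. Together with (5), this yields, for all but finitely many $s\in[0,\tau]$,
$$\log\frac{|f(0)|}{|f(s)|}\le\frac1\Gamma\Big[\sum_jG(0,\xi_j)\big(G(s,\xi_j)+2\big)+2h(0)\Big].\tag{6}$$

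Let $E$ be the set in the statement, and assume its measure $|E|$ is positive. Among real sets of this measure, the integral of $-\log|s-\operatorname{Re}\xi|$ is largest on the interval centred at $\operatorname{Re}\xi$. Thus
$$\frac1{|E|}\int_EG(s,\xi)\,ds\le1+\log\frac{2R}{|E|}.$$
Averaging (6) over $E$ gives $\log(1/\eta)\le(\ell/\Gamma)\big(3+\log(2R/|E|)\big)$, which is the claim. □

**Lemma 8 (The ellipse).** *The domain $\mathcal E_\theta$ has diameter $1/\theta$, and its Green function satisfies $G(0,\tau)=\Gamma_\theta(\tau)$.*

*Proof.* The major axis has length $1/\theta$. Put $\alpha=\operatorname{arccosh}(1/\theta)$ and $s=\sin^2(\phi/2)$. Then $|s|+|1-s|=\cosh(\operatorname{Im}\phi)$. So the strip $|\operatorname{Im}\phi|<\alpha$ maps onto $\mathcal E_\theta$, with fibres $\{\pm\phi+2\boldsymbol\pi j\}$. The exponentially convergent sum
$$2\sum_{j\in\mathbb Z}\log\Big|\coth\frac{\boldsymbol\pi(\phi-2\boldsymbol\pi j)}{4\alpha}\Big|$$
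is even and periodic, and therefore defines a function of $s$. This function is harmonic off $\{0,1\}$ and bounded near $1$, where the singularity is removable. It tends to zero at the boundary and equals $\log(1/|s|)+O(1)$ near $0$. Hence it is $G(0,s)$. Now set $\phi=2\arcsin\sqrt\tau$. □

### A.3 Proof of Theorem 1

We use polar coordinates in the following form. Let $X$ be uniform on an $n$-dimensional convex body, and let $x_0$ be any point of the body. Then $X=x_0+S(Y-x_0)$, where $Y$ is the exit point of the ray and $S$ is independent of $Y$, with density $ns^{n-1}\le n$ on $[0,1]$.

**Part (a): reduction to a ray.** Apply this to $\Pi^2$ at $(\beta,\beta)$, and condition on $Y=(y,y')$. The sampled pair is $(\mu_s,\pi_s)$, where $s$ has density at most $2d/\tau$ on $[0,\tau]$ and
$$\mu_s=(1-s)\beta+sy,\qquad\pi_s=(1-s)\beta+sy',\qquad k_s=(1-s)\beta+s\min\{y,y'\}.\tag{7}$$
For $s\in[0,1)$, we have $k_s=\min\{\mu_s,\pi_s\}$ and $\kappa_{\mu_s}>0$.

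**Clearing denominators.** For $i=1,2$, let
$$A_i=U_{\mu_s}H^{\lambda_i}(I-\gamma P^{\pi_s})J,\qquad v_i=U_{\mu_s}H^{\lambda_i}r,$$
so that $A_iQ^{\lambda_i}=v_i$. Choose a coordinate $x$ at which $\Lambda_\beta$ is attained. Let $A_i^x$ be $A_i$ with column $x$ replaced by $v_i$, and define
$$F(s)=\det A_1^x\det A_2-\det A_2^x\det A_1.$$
For $s\in[0,1)$, Cramer's rule gives $F=\det A_1\det A_2\,(Q^{\lambda_1}-Q^{\lambda_2})(x)$. Moreover,
$$\det A_i=\det(I-L^{\lambda_i})\prod_{\omega,a}d_{\mu_s}(\omega).$$
Lemma 5 therefore implies
$$|F(s)|\le\kappa_{\mu_s}D_{\mu_s,\pi_s},\qquad|F(0)|\ge(\kappa(1-\gamma))^{2m}\Lambda\ge e^{-\ell}\Lambda.\tag{8}$$

**Continuation.** Use (7) to define the three arrays for $s\in\mathcal E_\theta$. Each has norm at most $|s|+|1-s|<1/\theta$. Write $B^\mu(z,z')=\sum_a\mu(a\mid g(z))T(z'\mid z,a)$, whose absolute row sums are at most $\|\mu\|$. The series
$$d_{\mu_s}=(1-\gamma)\zeta\sum_{n\ge0}(\gamma B^{\mu_s})^n,\qquad H^{\lambda_i}=\sum_{n\ge0}(\gamma\lambda_iP^{k_s})^n$$
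converge uniformly in norm on $\mathcal E_\theta$, with
$$\|d_{\mu_s}\|_1\le\frac{1-\gamma}{\theta-\gamma},\qquad\|H^{\lambda_i}\|_\infty\le\frac1{\theta-\gamma},\qquad\|I-\gamma P^{\pi_s}\|_\infty\le2.$$
Thus $F$ is holomorphic, and every row of $[A_i\ v_i]$ has absolute sum at most $3(1-\gamma)/(\theta-\gamma)^2$. A determinant is bounded by the product of its absolute row sums. Hence
$$|F(s)|\le2\Big(\frac{3(1-\gamma)}{(\theta-\gamma)^2}\Big)^{2m}\le e^\ell|F(0)|\qquad(s\in\mathcal E_\theta).$$

**The tail bound.** By (8), the event $\kappa_\mu D_{\mu,\pi}\le\varepsilon\Lambda$ implies $|F(s)|\le\varepsilon e^\ell|F(0)|$. Put $\Gamma=\Gamma_\theta(\tau)$. Lemmas 7 and 8 bound its conditional probability by
$$\frac{2d}\tau\cdot\frac{2e^3}\theta\,e^\Gamma\varepsilon^{\Gamma/\ell}.$$
Fact 1 gives $e^\Gamma\le1/(\theta\tau)$, and $4e^3<81$. Averaging over $Y$ proves (a).

**Part (b).** Use polar coordinates on $\Pi$ at $\beta$. Then $\pi_s=(1-s)\beta+sy$, where $s$ has density at most $d$. With $k_1=\min\{\beta,y\}$, we have for $s\in[0,1]$
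$$k_s=\min\{\beta,\pi_s\}=k_1+(1-s)(\beta-k_1).$$
Extend these affine expressions to the disc $\mathcal D=\{|1-s|<1/\theta\}$. The arrays $k_1$ and $\beta-k_1$ are nonnegative and sum to $\beta$. So on $\mathcal D$,
$$\|k_s\|\le\frac1\theta,\qquad\|\pi_s\|\le\frac3\theta,\qquad\|H^{\lambda_i}\|_\infty\le\frac\theta{\theta-\gamma\bar\lambda}.$$

Define $F$ as before, with the fixed operator $W_\beta$ replacing $U_{\mu_s}$. Each row of $[A_i\ v_i]$ now has absolute sum at most $(2+3/\theta)\|H^{\lambda_i}\|_\infty\le5/(\theta-\gamma\bar\lambda)$. Lemma 5 gives $|F(s)|\le D_{\beta,\pi_s}$ on $[0,1]$ and
$$|F(0)|\ge(1-\gamma)^{2m}\Lambda\ge e^{-\ell'}\Lambda,\qquad\sup_{\mathcal D}|F|\le2\Big(\frac5{\theta-\gamma\bar\lambda}\Big)^{2m}\le e^{\ell'}|F(0)|.$$
The disc has diameter $2/\theta$ and $G(0,1)=\log(1/\theta)$. Lemma 7 with $\eta=\varepsilon e^{\ell'}$ bounds the probability by $4e^3d\,\theta^{-2}\varepsilon^{\log(1/\theta)/\ell'}$. □

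### A.4 Proof of Corollary 3

The estimator is a form of least-squares TD (Bradtke & Barto, 1996). For each rollout, draw independent $\sigma,\sigma'$, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Put $t=\sigma+\sigma'$ and run $\mu$ from $\zeta$ for $t+1$ steps. With coordinate vectors $\mathbf e_{\omega,a}$ and $C=\lambda^{\sigma'}c_{\sigma+1}\cdots c_t$, record
$$C\,\mathbf e_{\omega_\sigma,a_\sigma}\Big(\mathbf e_{\omega_t,a_t}-\gamma\sum_a\pi(a\mid\omega_{t+1})\mathbf e_{\omega_{t+1},a}\Big)^{\!\top}\qquad\text{and}\qquad C\,r_{t+1}\mathbf e_{\omega_\sigma,a_\sigma}.$$
Let $\widehat A,\widehat v$ be their sample averages, and put $\widehat Q^\lambda=\widehat A^{-1}\widehat v$, or zero if $\widehat A$ is singular. Set $\widehat D=\|\widehat Q^{\lambda_1}-\widehat Q^{\lambda_2}\|_\infty$.

Let $p=\min_{\omega,a}d_\mu(\omega)\mu(a\mid\omega)$. For uniform $\mu$, we have $\Pr(\mu(a\mid\omega)\le y)\le|\mathcal A|y$. A union bound and (3) give $pD_{\mu,\pi}\ge\Delta$ with probability at least $1-2\delta$. Fix such a policy pair.

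By Lemma 5, the recorded quantities have means
$$\bar A=(1-\gamma)\operatorname{diag}\big(d_\mu(\omega)\mu(a\mid\omega)\big)(I-L),\qquad\bar v=\bar AQ,$$
and $\|\bar A^{-1}\|_\infty\le1/(p(1-\gamma)^2)$. All recorded entries lie in $[-1,1]$. Put $\eta=\Delta(1-\gamma)^3/(16m)$. By Hoeffding's inequality, all entries for both traces are estimated within $\eta$, except with probability at most $8m^2e^{-n\eta^2/2}\le\delta$.

Since $\Delta\le2p/(1-\gamma)$, we have $m\eta\le p(1-\gamma)^2/2$. Thus $\|\widehat A^{-1}\|_\infty\le2/(p(1-\gamma)^2)$, and
$$\|\widehat Q-Q\|_\infty\le\frac2{p(1-\gamma)^2}\Big(\eta+\frac{m\eta}{1-\gamma}\Big)\le\frac\Delta{4p}\le\frac{D_{\mu,\pi}}4.$$
Adding the errors for the two traces completes the proof. □

## B ENVIRONMENTS ATTAINING THE EXPONENTS

### B.1 Holomorphic functions as reward tables

**Lemma 9 (Realisation).** *Let $f$ be holomorphic on $\mathcal E_\theta$, continuous on its closure, real on the real axis, and bounded in modulus by $M$. There are real numbers $\rho_{n,j}\in[-M,M]$ such that, locally uniformly on $\mathcal E_\theta$,*
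$$f(s)=\sum_{n\ge0}\theta^n\sum_{j=0}^n\rho_{n,j}\binom njs^j(1-s)^{n-j}.\tag{9}$$

*Proof.* For $\xi\in\partial\mathcal E_\theta$, put $u=|\xi|/\xi$ and $v=|1-\xi|/(1-\xi)$. Then $\theta(u\xi+v(1-\xi))=1$, so
$$1-\theta(us+v(1-s))=\theta(u-v)(\xi-s).$$
Since $\theta(|s|+|1-s|)<1$ inside the ellipse,
$$\frac1{\xi-s}=\theta(u-v)\sum_{n\ge0}\theta^n(us+v(1-s))^n.$$
Cauchy's integral formula now gives (9) with
$$\rho_{n,j}=\frac\theta{2\boldsymbol\pi i}\oint f(\xi)(u-v)u^jv^{n-j}\,d\xi.$$
The perimeter is at most $\boldsymbol\pi/\theta$, so $|\rho_{n,j}|\le M$. Taking real parts of the coefficients preserves (9) on $[0,1]$, and hence on $\mathcal E_\theta$. □

### B.2 Proof of Theorem 2(a)

**A finite reward table.** Let $\psi$ map $\mathcal E_\theta$ conformally onto the unit disc, with $\psi(\tau)=0$ and $\psi'(\tau)>0$. It is real on the real axis and, by Carathéodory's theorem, continuous on the closure. Lemma 8 gives $|\psi(0)|=e^{-\Gamma_\theta(\tau)}$.

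Apply Lemma 9 to $\psi^N/2$ and truncate (9) at $n\le n_0$, where $n_0\ge N$. From the truncated sum, subtract its Taylor polynomial of degree $N-1$ at $\tau$. The coefficients of this polynomial tend to zero as $n_0\to\infty$. Since $s^n$ is the basis term with $j=n$, the subtraction changes only the entries $\rho_{n,n}$ with $n<N$, each by $o(1)$.

For large $n_0$, we obtain a polynomial $f_N$ of the form (9) with $|\rho_{n,j}|\le1$ and $\rho_{n,j}=0$ for $n>n_0$. It has a zero of order at least $N$ at $\tau$, and
$$\tfrac14e^{-N\Gamma_\theta(\tau)}\le|f_N(0)|\le e^{-N\Gamma_\theta(\tau)}.\tag{10}$$

**Environment.** The observations are wait, test and end, and the actions are $0$ and $1$. Initially, and after each wait step, the process waits with probability $\theta/\gamma$ and otherwise begins the test.

The latent state records the number $n$ of completed wait steps and the number $j$ of those on which action $1$ was taken. All counts with $n>n_0$ are merged, so the model is finite.

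The test lasts two steps, both showing the observation test. If its actions are $a'$ and then $a''$, the second step pays $\rho_{n,j}(a'-a'')$. The process then stays at end. All other rewards are zero. The three observation occupancies are positive and depend only on $\theta$ and $\gamma$.

**Exact values.** Let $p=\mu(1\mid\mathrm{wait})$. The posterior at test gives weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$ to the two steps. At either step, the counts $(n,j)$ have probability
$$(1-\theta)\theta^n\binom njp^j(1-p)^{n-j}.$$
At the second step, the stored action is independent of the counts and has law $\mu(\cdot\mid\mathrm{test})$. Therefore
$$b^\lambda(\mathrm{test},a)=\frac{\gamma(1-\theta)f_N(p)}{1+\gamma}\sum_{a'}\big(\lambda k(a'\mid\mathrm{test})-\mu(a'\mid\mathrm{test})\big)(a-a').\tag{11}$$
A trace starting at wait weights both test actions by $k$, and
$$\sum_{a',a''}k(a'\mid\mathrm{test})\,k(a''\mid\mathrm{test})(a'-a'')=0.$$
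So $b^\lambda$ vanishes at wait, as it does at end. Hence $\|b^\lambda\|_\infty\le|f_N(p)|/2$, and Lemma 5 gives
$$D_{\mu,\pi}\le\frac{|f_N(p)|}{1-\gamma}\le C_N'|p-\tau|^N\tag{12}$$
for all policies and some finite $C_N'$.

**The witness.** Let $\beta$ choose action $0$ at wait and act uniformly elsewhere. At $\mu=\pi=\beta$, the sum in (11) equals $(\lambda-1)(a-\frac12)$. Thus $P^\beta Jb^\lambda=0$, so $L^\lambda b^\lambda=0$ and $Q^\lambda=b^\lambda$. It follows that
$$\Lambda_\beta=\frac{\gamma(1-\theta)|\lambda_1-\lambda_2|}{2(1+\gamma)}\,|f_N(0)|.$$
Equation (10) gives the stated size of the witness. Under the sampling law, $p$ is uniform on $[0,\tau]$, so (12) gives the probability bound. □

### B.3 Proof of Theorem 2(b)

The first observation shows a fair sign $V\in\{-1,1\}$. It is followed by $N$ steps with a common corridor observation, and then by end. The last corridor step pays $V$ if all $N$ corridor actions were $1$. All other rewards are zero. Let $\beta$ choose $1$ in the corridor with probability $p_N=N/(N+1)$ and act uniformly elsewhere.

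In the corridor posterior, $V$ is fair and independent of the position and the corridor actions. The corridor values are therefore zero. With $y=\pi(1\mid\mathrm{corridor})$, the value at the first observation is $V(\gamma\lambda\min\{p_N,y\})^N$. Consequently,
$$\Lambda_\beta=(\gamma p_N)^N|\lambda_1^N-\lambda_2^N|=\Theta\big((\gamma\bar\lambda)^N\big),\qquad D_{\beta,\pi}=\Lambda_\beta\min\{1,y/p_N\}^N.$$
Since $y$ is uniform on $[0,1]$, the required probability equals $p_N\varepsilon^{1/N}\ge\frac12\varepsilon^{1/N}$. □

## C TIME-STAMPED TASKS

### C.1 Proof of Theorem 4

Write $x_t=(\omega_t,a_t)$, and abbreviate $\mu(a_t\mid\omega_t)$ to $\mu(x_t)$, and similarly for $k$. Each nonterminal observation occurs at a single time, so its occupancy posterior is the ordinary conditional law at that time. For fully supported $\mu$, the fixed point vanishes at end and is characterised by
$$\sum_{t=u}^K(\gamma\lambda)^{t-u}\,\mathbb E_\mu[c_{u+1}\cdots c_t\,\delta_t(q)\mid x_u=x]=0\qquad(0\le u\le K,\ x\in\Omega_u\times\mathcal A).\tag{13}$$

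**Part (a).** Set $q(\omega_t,a)=Q_\pi(h_t,a)$. The Bellman equation on histories gives $\mathbb E[\delta_t(q)\mid h_t,a_t]=0$. So $q$ solves (13) for every $\lambda$.

**Part (b): reduction to a cell.** A *cell* is a nonempty set of fully supported pairs $(\mu,\pi)$ obtained by prescribing a strict sign for every $\mu(a\mid\omega)-\pi(a\mid\omega)$. This is a two-policy version of the clipping cells of Anonymous (2026). There are finitely many cells, they are open, and they cover $\Pi^2$ up to a null set. On each cell, (13) makes $Q^\lambda_{\mu,\pi}$ rational in $(\mu,\pi,\lambda)$.

Suppose every cell contains a pair at which $\lambda\mapsto Q^\lambda_{\mu,\pi}$ is nonconstant. At that pair, $Q^{\lambda_2}=Q^{\lambda_1}$ for only finitely many $\lambda_2$. For every other $\lambda_2$, some coordinate of $Q^{\lambda_1}-Q^{\lambda_2}$ is a nonzero rational function on the cell, so its zero set is null. This gives the conclusion of (b).

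It remains to show that observations are value-sufficient if $Q^\lambda_{\mu,\pi}=q_{\mu,\pi}$ is independent of $\lambda$ throughout some cell $\mathcal C$. In that case, every coefficient of the polynomial (13) vanishes:
$$\mathbb E_\mu[c_{u+1}\cdots c_t\,\delta_t(q)\mid x_u=x]=0\qquad(u\le t\le K).\tag{14}$$

**Freedom within a cell.** The cell is a product over observations, so the policy rows at different observations can be varied independently. At each observation, $k=\min\{\mu,\pi\}$ can be *any* positive vector with sum below one. Indeed, both signs occur in each row, because both policies sum to one. Given $k$, obtain $\mu$ by spreading the missing mass over the actions where $\mu>\pi$ is prescribed. Obtain $\pi$ by spreading it over the other actions.

**Backward induction.** We show that, on $\mathcal C$,
$$Q_\pi(h_t,a)=q(\omega_t,a)\quad\text{for all feasible }h_t\text{ and all }a.\tag{15}$$
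This holds for $t=K+1$. Assume it holds for $t+1$. Then
$$\mathbb E[\delta_t(q)\mid h_t,a_t]=Q_\pi(h_t,a_t)-q(\omega_t,a_t).$$
Taking $u=t$ in (14) gives $q(\omega,a)=\mathbb E_\mu[Q_\pi(h_t,a)\mid\omega_t=\omega]$. In particular, neither this value nor $Q_\pi(h_t,a)$ depends on the policy rows at stage $t$.

Let $p(h)$ be the probability of the observations in $h$ when its actions are imposed. For $u<t$, equation (14) says that a linear form in the stage-$t$ weights $k(a\mid\omega)$ vanishes. These weights range over an open set while the coefficients stay fixed. So each coefficient is zero:
$$\sum_{h_t:\ x_u=x,\ \omega_t=\omega}p(h_t)\prod_{v<u}\mu(x_v)\prod_{u<v<t}k(x_v)\,\big(Q_\pi(h_t,a)-q(\omega,a)\big)=0.\tag{16}$$

Fix $\omega\in\Omega_t$, an action $a$, and the policy rows after stage $t$. For arbitrary positive weights $\nu_v$ on $\Omega_v\times\mathcal A$, define
$$\Phi(\nu_0,\dots,\nu_{t-1})=\frac{\sum_hp(h)Q_\pi(h,a)\prod_{v<t}\nu_v(x_v)}{\sum_hp(h)\prod_{v<t}\nu_v(x_v)},$$
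where the sums run over feasible histories ending in $\omega$. Multiplying (16) by $\nu_u(x)$ and summing over $x$ gives
$$\Phi(\mu_0,\dots,\mu_{u-1},\nu_u,k_{u+1},\dots,k_{t-1})=q(\omega,a)\quad\text{for every positive }\nu_u,\tag{17}$$
where subscripts denote stages.

We claim that $\Phi$ is constant. Proceed through $u=0,\dots,t-1$, assuming that $\Phi$ does not depend on the arguments before $\nu_u$. Those arguments may then be replaced by rows of a behaviour policy from $\mathcal C$. Multiplying any argument by a positive scalar leaves $\Phi$ unchanged. After such rescaling, the arguments following $\nu_u$ can be realised as weights $k$ in $\mathcal C$. Equation (17) now shows that $\Phi$ does not depend on $\nu_u$ either.

If $\Phi_0$ is the constant value, then
$$\sum_hp(h)\big(Q_\pi(h,a)-\Phi_0\big)\prod_{v<t}\nu_v(x_v)=0$$
for all positive weights. Distinct histories give distinct monomials. Hence $Q_\pi(h,a)=\Phi_0$ for every feasible $h$ ending in $\omega$, and the average $q(\omega,a)$ also equals $\Phi_0$. This proves (15).

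Finally, $Q_\pi(h,a)$ is polynomial in $\pi$. Its values at two feasible histories with the same last observation agree on a nonempty open set of targets, and therefore for all targets. Observations are value-sufficient. □

### C.2 Counterexamples and scope

**Without time stamps.** Show the same observation for four steps, with actions $a_0,\dots,a_3\in\{0,1\}$. Pay $(a_0-a_1)(a_2-a_3)$ at the last step and then terminate. Observations are not value-sufficient.

In $b^\lambda$, a trace starting at one of the first two steps weights both $a_2$ and $a_3$ by $\lambda k$, so the second factor sums to zero. A trace starting later averages both $a_0$ and $a_1$ under $\mu$, so the first factor sums to zero. Thus $b^\lambda=0$, and $D_{\mu,\pi}=0$ for all policies and trace parameters.

**An exceptional trace parameter.** Show a fair sign $V$ at stage $0$ and a fixed observation $o$ at stage $1$. At stage $2$, show $o'$ with probability $(2+V)/4$ and $o''$ otherwise. The only nonzero reward is $1/(2+V)$, for action $1$ at $o'$. This task is time-stamped and not value-sufficient.

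Solving (13) backwards gives $Q^\lambda(o',1)=1/2$ and $Q^\lambda(o,a)=\gamma\pi(1\mid o')/4$, and then
$$Q^\lambda(V,a)-Q^0(V,a)=\frac{\gamma^2\lambda V}8\,\big(\pi(1\mid o')-\lambda k(1\mid o')\big)\sum_{a'}k(a'\mid o).$$
For $(\lambda_1,\lambda_2)=(0,1)$, the discrepancy vanishes whenever $\pi(1\mid o')\le\mu(1\mid o')$, which is a set of positive measure. The exceptional set in Theorem 4(b) can therefore be nonempty.
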